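\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\g{\boldsymbol}
\def\pr{{\rm Pr}}
\def\G{\mathcal G}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\LARGE \textbf{Threshold Rates and Graphical Modeling\\[2mm] of Censored Extremes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\small
\setlength{\leftskip}{1cm}
\setlength{\rightskip}{1cm}

Multivariate tails are usually fitted after censoring the components that fall below a high threshold. Hitz and Evans proposed to make this feasible in high dimensions by requiring the censored vector to follow a graphical model. We study which tails such models can describe.

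Reading the threshold as time, we prove a dichotomy. A homogeneous limit of censored graphical models either spreads along the graph from a single peak, or always attains its maximum in a fixed set of at most $4k^2$ nodes, where $k$ is the coloring number of the graph. The exponent is optimal, and a positive density requires a node adjacent to all others. Tails of the first kind exist on every graph, decomposable or not. Their censored likelihood is an explicit function of the marginals on neighborhoods, and it is stable in Hellinger distance with a universal constant. For a vector that is Markov after censoring at every high threshold, regular variation of the neighborhoods therefore implies joint regular variation, and the tail can be estimated one neighborhood at a time.

\setlength{\leftskip}{0pt}
\setlength{\rightskip}{0pt}
\normalsize

\paragraph{Introduction} The upper tail of a non-negative random vector $\g X$ is described by the components that exceed a high threshold $u.$ On the logarithmic scale, they form the censored vector
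\begin{align}\label{eq:XC}
\g X^C_u=\{\log^+(X_1/u),\ldots,\log^+(X_d/u)\},
\end{align}
in which a zero records only that a component is not extreme. When $\g X$ is regularly varying, the law of $\g X_u^C$ given $\g X_u^C\neq \g 0$ converges to a censored multivariate Pareto distribution \cite{RT}. The limit is homogeneous: raising the threshold changes it only by a constant factor. Its density is the standard likelihood for exceedances \cite{KRSW,LT}, but evaluating it usually requires an integral over all censored components.

Hitz and Evans \cite{HE} proposed to assume that this limit, completed by an atom at $\g 0,$ is Markov with respect to a graph $\G.$ For a positive density and a decomposable graph, the censored likelihood then factorizes and the cliques can be fitted one at a time. They related the factorization to an asymptotic form of conditional independence, but did not determine which homogeneous distributions have it.

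Later work imposed conditional independence on the uncensored limit instead \cite{EH,EIS}. This gives non-parametric models on decomposable graphs, built from clique marginals that agree on the separators \cite{EH,MES}, and H\"usler-Reiss models on general connected graphs \cite{HES}. Censoring a separator destroys these factorizations in general. Tail limits of Markov vectors have been obtained from local assumptions on trees \cite{Segers}, block graphs \cite{AS} and decomposable graphs \cite{CP}; see \cite{EHLR} for a survey. Here we return to the censored vector, and we allow any graph.

Our tool is to lower the threshold continuously and to record the rate at which each component emerges above it. Section~\ref{sec:rates} represents every censored density by such {\em threshold rates\/}. The formula is the classical likelihood of a counting process \cite{Jacod,SS} with time reversed, and homogeneity becomes stationarity of the rates. In Section~\ref{sec:graph}, we say that a density {\em spreads along\/} $\G$ if, after the largest component, a component can emerge only next to an existing exceedance, at a rate determined by its neighbors. This adapts local independence \cite{Didelez,Schweder} to extremes.

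Our first main result is the dichotomy of Section~\ref{sec:dich}. Suppose that a homogeneous density can be approximated in total variation by censored models that are Markov with respect to $\G.$ Then either it spreads along $\G,$ or at most $4k^2$ components can be the largest one. Here $k$ is the coloring number, which is the size of the largest clique when $\G$ is decomposable. The bound does not depend on $d$ and is sharp up to a factor of order $\log^2k.$ If the density is positive, some node must moreover be adjacent to all others. Under the positivity assumed in \cite{HE}, the model is thus empty on a path with four nodes, on a large grid, and whenever $k<\sqrt d/2.$ This is a counterpart for exceedances of the negative result of \cite{PS} for max-stable densities.

Our second main result shows that densities that spread achieve the aims of \cite{HE}, with no need for decomposability. In Section~\ref{sec:glue}, arbitrary models for the neighborhoods, which may contradict each other, are glued into one density with explicit censored likelihood and normalizing constant. If the true density spreads along $\G,$ the squared Hellinger error is at most $84$ times the sum of the local errors, whatever the graph and the dimension. The closest inequality we know of is that of \cite{DP} for Bayesian networks, which concerns acyclic graphs and the marginals of two joint laws. Section~\ref{sec:rv} deduces joint regular variation from local regular variation. It also shows that every homogeneous density that spreads along $\G$ is the tail of a vector whose censored versions are exactly Markov with respect to the square of $\G.$

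\section{Threshold Rates for Censored Densities}\label{sec:rates}

Let $V=\{1,\ldots,d\}.$ On $[0,\infty)^V,$ or on any subset of the coordinates, let $\mu$ be the product of copies of the Lebesgue measure plus a unit mass at $0.$ For a vector $\g x,$ let $A(\g x)=\{i:x_i>0\},$ let $||\g x||$ be its largest coordinate and $m(\g x)$ its smallest positive coordinate, with $m(\g 0)=\infty.$ We write $\g x^t=(x_i1_{x_i>t})_{i\in V}$ for $\g x$ censored at $t,$ and $\g e_j$ for the $j$th unit vector. A subvector $\g x_S$ is identified with the vector that has zeros outside $S.$

A {\em censored density\/} is a Borel function $f\geq0$ on $[0,\infty)^V\setminus\{\g 0\}$ with finite mass $|f|:=\int f\,d\mu.$ Its marginal on $S\subseteq V$ is $f^S(\g y)=\int f(\g y,\g z)\mu(d\g z)$ for $\g y\neq\g 0.$ For $\g x\neq\g0,$ define
$$f_t(\g x)=\int_{[0,t]^{V\setminus A(\g x)}}f(\g x+\g z)\,\mu(d\g z),\qquad 0\leq t\leq m(\g x),$$
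and $f_t(\g x)=0$ for $t>m(\g x).$ Away from $\g 0,$ $f_t$ is the density of the image of $f\,d\mu$ under $\g x\mapsto\g x^t.$ Censoring commutes with taking marginals. Densities that agree almost everywhere (a.e.) are identified.

Let $\tau_sf(\g x)=f_s(\g x+s\g 1_{A(\g x)}).$ We fix $\alpha>0$ and call $f$ {\em homogeneous\/} if $\tau_sf=e^{-\alpha s}f$ a.e.\ for every $s\geq0.$ This holds for the density of $\log^+\g Y$ when $\g Y$ is multivariate Pareto with index $\alpha$ and has a density on each face of the orthant. Mass on the faces, and hence asymptotic independence, is allowed.

Splitting the integral according to the largest censored coordinate gives
\begin{align}\label{eq:balance}
f_t(\g x)=f(\g x)+\int_0^t\sum_{j\notin A(\g x)}f_s(\g x+s\g e_j)\,ds,\qquad 0\leq t\leq m(\g x),
\end{align}
and similarly $|f|=\sum_j\int_0^\infty f_t(t\g e_j)dt.$ The integral of $f_{m(\g x)}(\g x)$ over $\{A(\g x)=A\}$ is the mass of the event that $A$ indexes the $|A|$ largest coordinates and that these are positive. It is therefore finite. Hence, for a.e.\ $\g x,$ the function $t\mapsto f_t(\g x)$ is finite, non-decreasing and absolutely continuous on $[0,m(\g x)].$ We call such $\g x$ regular.

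A {\em rate system\/} $(c,h)$ consists of integrable functions $c_j\geq0$ on $(0,\infty)$ and finite Borel functions $h_j(t,\g x)\geq 0,$ defined for $\g x\neq\g0$ and $0<t<m(\g x),$ with two properties. First, $h_j(t,\g x)=0$ if $j\in A(\g x).$ Second, for each $r\in(0,m(\g x)],$ $h_j(\cdot,\g x)$ is integrable on some interval $(r-\epsilon,r).$ Let $H=\sum_jh_j.$ The second property makes $t\mapsto\int_t^rH(s,\g x)ds$ continuous with values in $[0,\infty],$ so the usual rules of integration apply even when the integral diverges. The system {\em generates\/} the function
\begin{align}\label{eq:repr}
f(\g x)=c_o(x_o)\prod_{j\in A(\g x)\setminus\{o\}}h_j(x_j,\g x^{x_j})\;\exp\left\{-\int_0^{||\g x||}H(s,\g x^s)\,ds\right\},
\end{align}
where $o$ is the index of the largest coordinate. Ties between positive coordinates form a null set and are ignored.

\begin{theorem}[Representation Theorem]\label{thm:repr}
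Every rate system generates a censored density $f$ of mass $\sum_j\int c_j,$ and $f_t$ is obtained by starting the integral in (\ref{eq:repr}) at $t.$ A given censored density $f$ is generated by $(c,h)$ if and only if
\begin{align}\label{eq:rates}
f_t(t\g e_j)=c_j(t),\qquad f_t(\g x+t\g e_j)=h_j(t,\g x)f_t(\g x),
\end{align}
for all $j$ and a.e.\ $(t,\g x)$ with $\g x\neq \g 0,$ $x_j=0$ and $t<m(\g x).$ Such a system always exists.
\end{theorem}

\begin{proof}
Let $g_t(\g x)$ be the right-hand side of (\ref{eq:repr}) with the integral started at $t.$ Then $g_s(\g x+s\g e_j)=h_j(s,\g x)g_s(\g x)$ for $s<m(\g x)$ and $j\notin A(\g x),$ and
\begin{align}\label{eq:ode}
g_t(\g x)=g_{m(\g x)}(\g x)\exp\left\{-\int_t^{m(\g x)}H(s,\g x)\,ds\right\}.
\end{align}
Hence $g_t$ satisfies (\ref{eq:balance}) with $g_0=f.$ Downward induction on $|A(\g x)|,$ starting from $A(\g x)=V,$ gives $g_t=f_t.$ This proves (\ref{eq:rates}) and the formula for the mass.

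Conversely, assume (\ref{eq:rates}). By (\ref{eq:balance}), $\partial_tf_t(\g x)=H(t,\g x)f_t(\g x)$ a.e. So $f_t(\g x)$ satisfies (\ref{eq:ode}) on the interval where it is positive. If it vanishes at the left end of this interval, the integral diverges there, and (\ref{eq:ode}) holds for smaller $t$ too. If $|A(\g x)|\geq2$ and $x_j=m(\g x),$ then $f_{m(\g x)}(\g x)=h_j(x_j,\g x^{x_j})f_{x_j}(\g x^{x_j}).$ Induction on $|A(\g x)|$ gives (\ref{eq:repr}).

For existence, define $c_j$ and $h_j$ by (\ref{eq:rates}), with value $0$ when $\g x$ is not regular, $f_t(\g x)=0,$ or the result is infinite. By (\ref{eq:balance}), $f_t(\g x+t\g e_j)=0$ for a.e.\ $t$ with $f_t(\g x)=0,$ so (\ref{eq:rates}) holds. If $f_r(\g x)>0,$ then $h_j(\cdot,\g x)$ is integrable to the left of $r$ by (\ref{eq:balance}). Otherwise it vanishes on $(0,r).$
\end{proof}

We call the system just constructed the {\em canonical rates\/} of $f.$ By (\ref{eq:rates}), if $(c,h)$ generates $f,$ then $c_j(t+s)$ and $h_j(t+s,\g x+s\g1_{A(\g x)})$ generate $\tau_sf.$ Call a system {\em stationary\/} if, for every $s\geq0,$ these functions equal $e^{-\alpha s}c_j(t)$ and $h_j(t,\g x)$ a.e. Stationary systems generate homogeneous densities, and the canonical rates of a homogeneous density are stationary.

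\section{Threshold Rates for Graphical Models}\label{sec:graph}

Let $\G$ be an undirected graph on $V,$ let $N_j$ be the set of neighbors of $j,$ and call $F_j=N_j\cup\{j\}$ its neighborhood. We say that $f$ {\em spreads along\/} $\G$ if it is generated by a system such that, for $j\notin A(\g x),$
$$h_j(t,\g x)=\varphi_j(t,\g x_{N_j}),\qquad\varphi_j(t,\g0)=0.$$
In this case, every exceedance but the largest has a larger neighbor.

For each $j,$ let $g_j$ be a censored density on the coordinates $F_j.$ From the canonical rates of $g_j,$ keep only the two functions with index $j.$ Regard the second as a function of $(t,\g x)$ through $\g x_{F_j},$ and set it to $0$ when $\g x_{F_j}=\g 0.$ As $j$ varies, this gives a rate system on $V.$ We denote the density that it generates by
$$\Gamma(g_1,\ldots,g_d).$$
No compatibility between the $g_j$ is needed. The result spreads along $\G,$ and it is homogeneous if all $g_j$ are. When $g_j=f^{F_j},$ we denote the system by $(\bar c,\bar h)$ and the density by $\Gamma f.$

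\begin{lemma}[Characterization]\label{le:char}
For a censored density $f,$ the following are equivalent.
\begin{enumerate}[(i)]
\item $f$ spreads along $\G,$
\item $f_t(\g x+t\g e_j)=\bar h_j(t,\g x)f_t(\g x)$ for all $j$ and a.e.\ $(t,\g x)$ as in (\ref{eq:rates}),
\item $f=\Gamma f.$
\end{enumerate}
\end{lemma}

\begin{proof}
Under (i) or (ii), $f_t(\g x+t\g e_j)=\varphi_j(t,\g x_{N_j})f_t(\g x)$ for $\g x\neq\g 0,$ with $\varphi_j(t,\g0)=0.$ Integrating each coordinate outside $F_j$ over $\{0\}\cup(t,\infty)$ gives
$$\bar c_j(t)=f_t(t\g e_j),\qquad f^{F_j}_t(\g y+t\g e_j)=\varphi_j(t,\g y_{N_j})f_t^{F_j}(\g y),\quad\g y\neq\g0.$$
Thus $\bar h_j=\varphi_j$ where $f_t^{F_j}(\g x_{F_j})>0$ or $\g x_{F_j}=\g 0,$ and $f_t(\g x)=0$ a.e.\ elsewhere. This proves (i) $\Rightarrow$ (ii). (ii) $\Rightarrow$ (iii): $(\bar c,\bar h)$ satisfies (\ref{eq:rates}). (iii) $\Rightarrow$ (i): by construction.
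\end{proof}

\begin{example}[Additive Rates]
Let $\lambda_{ij}\geq0$ vanish unless $i\in N_j.$ Take $c_j(t)=\gamma_je^{-\alpha t}$ and $\varphi_j=\sum_{i\in A(\g x)}\lambda_{ij}.$ Then
$$f(\g x)=\gamma_oe^{-\alpha x_o}\prod_{j\in A(\g x)\setminus\{o\}}\Big(\sum_{i:\,x_i>x_j}\lambda_{ij}\Big)\exp\Big\{-\sum_{i,j}\lambda_{ij}(x_i-x_j)^+\Big\}$$
is homogeneous and has mass $\sum_j\gamma_j/\alpha.$ On any graph, this censored likelihood is evaluated in time linear in the number of nodes and edges.
\end{example}

We now relate rates to conditional independence. A finite measure is called {\em Markov\/} if, once normalized, it has the global Markov property with respect to $\G.$ This holds whenever its density is a product of functions of complete subsets \cite[Proposition~3.8]{Lauritzen}. Suppose that $f$ is completed by a positive continuous function $t\mapsto f_t(\g0),$ and compute $f_t^S(\g0)$ from the measure $f_t\,d\mu$ including this atom. We say that $f$ is {\em Markov at every threshold\/} if $f_t\,d\mu$ is Markov for all $t\geq0.$

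Rates involve values on the null set $\{m(\g x)=t\},$ so we need the following {\em continuity argument\/}. Consider a polynomial identity between finitely many quantities $f_t^S(\g x_K),$ $K\subseteq S.$ Suppose that for each $t$ it holds at a.e.\ $\g x$ with $m(\g x)>t$ and a given $A(\g x).$ Then for a.e.\ such $\g x$ it holds at all rational $t<m(\g x).$ Since the quantities are finite and continuous in $t,$ it holds at all $t\leq m(\g x).$

We call a function of $\g z\in\{0,1\}^I$ a {\em product\/} if it has the form $\prod_{i\in I}v_i(z_i)$ with $v_i\geq0,$ and we identify $\g z$ with $K=\{i:z_i=1\}.$

\begin{lemma}[Rates under the Markov Property]\label{le:markov}
Let $f$ be Markov at every threshold.
\begin{enumerate}[(i)]
\item For a.e.\ $(t,\g x)$ with $x_j=0$ and $t<m(\g x),$ including $\g x=\g0,$
$$f_t(\g x+t\g e_j)=\varphi_j(t,\g x_{N_j})f_t(\g x),$$
where $\varphi_j=\bar h_j$ if $\g x_{N_j}\neq\g0,$ and $\varphi_j(t,\g0)=\bar c_j(t)/f^{F_j}_t(\g0)=c_j(t)/f_t(\g0).$
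\item Let $I$ be a set of pairwise non-adjacent nodes and $j\notin I.$ For a.e.\ $\g x\in(0,\infty)^I,$ the function $K\mapsto f_t(\g x_K)$ is a product for all $t\leq m(\g x),$ and $K\mapsto f_t(\g x_K+t\g e_j)$ is a product for a.e.\ $t<m(\g x).$
\end{enumerate}
\end{lemma}

\begin{proof}
Under $f_t\,d\mu,$ the conditional law of coordinate $j$ given the others depends only on $\g x_{N_j}.$ Comparing its density at $s>t$ with its mass at $0$ gives
\begin{align}\label{eq:cross}
f_t(\g x+s\g e_j)\,f_t^{F_j}(\g x_{F_j})=f_t(\g x)\,f_t^{F_j}(\g x_{F_j}+s\g e_j)
\end{align}
for a.e.\ $(s,\g x)$ with $x_j=0.$ The continuity argument, applied to $\g x+s\g e_j$ with $s<m(\g x),$ allows us to take $t=s.$ This proves (i) where $f_t^{F_j}(\g x_{F_j})>0.$ Elsewhere $f_t(\g x)=0$ a.e., and both sides of (i) vanish by (\ref{eq:rates}).

The coordinates in $I$ are mutually independent given the others. Conditioning the others to equal $\g0$ or $s\g e_j$ shows that $K\mapsto f_t(\g x_K)$ and $K\mapsto f_t(\g x_K+s\g e_j)$ are products a.e. Products are the non-negative tensors of rank at most one, which are defined by vanishing $2\times2$ minors. The continuity argument gives (ii).
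\end{proof}

\section{Homogeneous Limits of Graphical Models}\label{sec:dich}

The {\em coloring number\/} of $\G$ is the least $k$ such that, in some ordering of $V,$ each node has fewer than $k$ earlier neighbors. It equals the size of the largest clique when $\G$ is decomposable. It exceeds neither the maximal degree plus one nor the treewidth plus one, and it is at most $6$ for planar graphs.

Let $M(f)=\{j:\int c_j>0\}$ be the set of components that are the largest with positive probability. If the marginals are standardized, that is, $\int_{x_j>0}f\,d\mu=1$ for all $j,$ then $|f|\in[1,d]$ is the extremal coefficient and $|f|\leq|M(f)|.$ A bound on $|M(f)|$ therefore bounds the effective number of independent components.

\begin{theorem}[Dichotomy for Censored Graphical Models]\label{thm:dich}
Let $\G$ have coloring number $k,$ and let $f$ be a homogeneous censored density of mass one. Suppose that there are Markov distributions $Q_n\ll\mu$ such that $Q_n(\,\cdot\mid\g x\neq\g0)$ converges to $f\,d\mu$ in total variation. Then
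$$f\text{ spreads along }\G\qquad\text{or}\qquad|M(f)|\leq4k^2.$$
If $f>0$ a.e., then some node of $\G$ is adjacent to all others, and $k\geq\sqrt d/2.$
\end{theorem}

For non-negative vectors, the model of \cite{HE} is the constant sequence $Q_n=pf\,d\mu+(1-p)\delta_{\g0}.$ The proof shows that it always satisfies $|M(f)|\leq 4k^2,$ whatever the choice of $p.$

\begin{proof}
Write $Q_n/Q_n(\g x\neq\g0)=f^{(n)}d\mu+w_n\delta_{\g0}.$ Along a subsequence, $w_n\to w\in[0,\infty],$ and $f^{(n)}$ and all its marginals converge a.e.

Suppose first that $w=\infty.$ Identity (\ref{eq:cross}) holds for $f^{(n)}$ at $t=0.$ In the limit, it holds for $f$ when $\g x_{F_j}\neq\g0,$ and it gives $f(\g x+s\g e_j)=0$ when $\g x_{F_j}=\g0\neq\g x.$ By homogeneity, both statements hold for every $f_t.$ The continuity argument, as in Lemma~\ref{le:markov}(i), yields condition (ii) of Lemma~\ref{le:char}. So $f$ spreads along $\G.$ If $f>0,$ the second statement forces $\G$ to be complete.

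Now let $w<\infty.$ Conditional independence is an a.e.\ identity between products of marginal densities, so $f\,d\mu+w\delta_{\g0}$ is Markov. We claim that
\begin{align}\label{eq:single}
i\in M(f)\quad\Longrightarrow\quad f(x\g e_i)>0\text{ for }x\text{ in a set of positive measure.}
\end{align}
Indeed, if $c_i(x)>0,$ then $f_t(x\g e_i)>0$ for $t$ close to $x$ by Theorem~\ref{thm:repr}. So (\ref{eq:single}) holds for $f_t$ with some rational $t,$ and hence for $f$ by homogeneity.

For non-adjacent $i$ and $j,$ we have $f(x\g e_i)f(y\g e_j)=wf(x\g e_i+y\g e_j)$ a.e. If $w=0,$ it follows from (\ref{eq:single}) that $M(f)$ is complete. Then $|M(f)|\leq k,$ and $\G$ is complete if $f>0.$

There remains the case $0<w<\infty.$ Set $f_t(\g0)=we^{-\alpha t}.$ By homogeneity, $f$ is Markov at every threshold. Let $\varphi_j$ be as in Lemma~\ref{le:markov} and $\kappa=\alpha+\sum_j\varphi_j(t,\g0).$ By (\ref{eq:balance}), a.e.\ where $f_t(\g x)>0,$
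\begin{align}\label{eq:key}
\partial_t\log f_t(\g x)=\sum_{j\in V}1_{x_j=0}\,\varphi_j(t,\g x_{N_j})-\kappa\,1_{\g x=\g0}.
\end{align}
The $j$th summand depends only on $\g x_{F_j},$ whereas the last term involves all coordinates. Both conclusions come from this mismatch.

{\em A node adjacent to all others.} Suppose that $f>0$ and that $F_j\neq V$ for all $j.$ The conditional independence of one non-adjacent pair and the continuity argument give $\sum_{K\subseteq V}(-1)^{|K|}\log f_t(\g x_K)=0$ for a.e.\ $\g x\in(0,\infty)^V$ and all $t\leq m(\g x).$ Differentiate and use (\ref{eq:key}). The $j$th summand ignores a coordinate, so its alternating sum vanishes. We obtain $\kappa=0,$ which contradicts $\alpha>0.$

{\em Reduction to products.} Drop the positivity assumption, and let $I\subseteq M(f)$ consist of $n\geq2$ pairwise non-adjacent nodes. By (\ref{eq:single}) and Lemma~\ref{le:markov}(ii), for $\g x$ in a subset of $(0,\infty)^I$ of positive measure and all $t\leq m(\g x),$
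$$f_t(\g x_K)=f_t(\g0)^{1-|K|}\prod_{i\in K}f_t(x_i\g e_i)>0,\qquad K\subseteq I.$$
Hence $\partial_t\log f_t(\g x_K)$ is an affine function of the indicator $\g z$ of $K.$ Fix $(t,\g x)$ outside the exceptional null sets and put $\pi_j(\g z)=1_{j\notin K}\,\varphi_j(t,\g x_{K\cap N_j}).$ For $j\in I,$ this is a multiple of $1-z_j.$ For $j\notin I,$ it equals $f_t(\g x_K+t\g e_j)/f_t(\g x_K).$ In both cases it is a product, say $\pi_j(\g z)=\prod_iv_{ji}(z_i).$ By (\ref{eq:key}),
\begin{align}\label{eq:affine}
\sum_{j\in V}\pi_j(\g z)-\kappa\prod_{i\in I}(1-z_i)\ \text{ is affine},\qquad\kappa>\sum_{j\in V}\pi_j(\g0).
\end{align}

{\em Many nodes have many neighbors in $I.$} We show that, for $s=0,\ldots,n-2,$
\begin{align}\label{eq:degrees}
\text{at least }s+1\text{ nodes have at least }n-s\text{ neighbors in }I.
\end{align}
Let $S$ be the set of these nodes, which is disjoint from $I,$ and suppose that $|S|\leq s.$ Form a bipartite graph by joining $j\in S$ to $i\in I$ if $\pi_j(\g z)>0$ for some $\g z$ with $z_i=1.$ By K\H{o}nig's theorem, it has a matching and a vertex cover made of exactly one end of each edge of the matching. Write the cover as $S_1\cup I_1$ with $S_1\subseteq S,$ $I_1\subseteq I,$ and let $\sigma(j)\in I\setminus I_1$ be the partner of $j\in S_1.$ The set $J=I\setminus\{I_1\cup\sigma(S_1)\}$ has at least $n-s\geq2$ elements.

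Put $\theta_i=1$ on $J,$ $\theta_i=0$ on $I_1,$ and $\theta_{\sigma(j)}=v_{j\sigma(j)}(0)/v_{j\sigma(j)}(1)$ for $j\in S_1.$ With $0^0=1,$ define the linear functional
$$\mathcal L(\psi)=\sum_{\g z}\psi(\g z)\prod_{i\in I}(-\theta_i)^{z_i},\qquad\text{so that}\qquad\mathcal L\Big(\prod_iv_i\Big)=\prod_i\{v_i(0)-\theta_iv_i(1)\}.$$
It maps $\prod_i(1-z_i)$ to $1.$ It annihilates every function that ignores some $z_i$ with $i\in J,$ and therefore all affine functions and all $\pi_j$ with $j\notin S.$ It annihilates $\pi_j$ for $j\in S_1$ by the choice of $\theta_{\sigma(j)}.$ Finally, let $j\in S\setminus S_1.$ By the cover property, $\pi_j(\g z)=0$ unless $\g z$ vanishes outside $I_1,$ while the weight of $\g z$ in $\mathcal L$ is zero unless $\g z$ vanishes on $I_1.$ So $\mathcal L(\pi_j)=\pi_j(\g0).$ Applying $\mathcal L$ to (\ref{eq:affine}) gives $\kappa=\sum_{j\in S\setminus S_1}\pi_j(\g0),$ a contradiction. This proves (\ref{eq:degrees}).

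{\em Counting edges.} By (\ref{eq:degrees}), there are distinct nodes $j_0,\ldots,j_{n-2}$ such that $j_s$ has at least $n-s$ neighbors in $I.$ Together with $I,$ they span a subgraph with $2n-1$ nodes and at least $(n+2)(n-1)/2$ edges. Such a subgraph has at most $(k-1)(2n-2)$ edges, so $n\leq4k.$ Greedy coloring splits $V$ into $k$ sets of pairwise non-adjacent nodes, whence $|M(f)|\leq4k^2.$ If $f>0,$ then $M(f)=V,$ which gives the bound on $k.$
\end{proof}

The second alternative does occur. To construct examples, let $h_j(\g x)$ depend only on $A(\g x),$ let it also be defined at $\g0,$ and take $c_j(t)=h_j(\g0)e^{-\alpha t}.$ Suppose that $h_j$ is a product of functions of cliques containing $j.$ Suppose also that, for $\g x\neq\g0,$ $\alpha+H(\g x)$ agrees with a sum $\Psi(\g x)$ of functions of cliques, each vanishing at $\g0.$ Then (\ref{eq:repr}) reads
\begin{align}\label{eq:recipe}
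f(\g x)=\prod_{j\in A(\g x)}h_j(\g x^{x_j})\exp\left\{-\int_0^\infty\Psi(\g x^t)\,dt\right\}.
\end{align}
The right-hand side factorizes over the cliques and equals $1$ at $\g0.$ So $f$ is homogeneous and $f\,d\mu+\delta_{\g0}$ is Markov.

\begin{example}[Positive Densities on Trees]
On the path $1-2-3,$ let $y_i=1_{x_i=0},$ $\alpha=1,$ and
$$h_1=y_1,\qquad h_2=y_2(3-2y_1)(3-2y_3),\qquad h_3=y_3.$$
For $\g x\neq\g0,$ we have $1+H=\sum_{i=1,3}\{1/2+y_i+y_2(9/2-6y_i)\},$ and both summands vanish at $\g0.$ Hence (\ref{eq:recipe}) is a positive model in the sense of \cite{HE}, with $p=3/4.$ No larger tree carries one: it would be a star by Theorem~\ref{thm:dich}, and three leaves violate (\ref{eq:degrees}) with $s=1.$
\end{example}

\begin{proposition}[Optimality of the Exponent]\label{pro:sharp}
For infinitely many $k,$ there are a decomposable graph with cliques of size $k$ and a homogeneous $f$ that does not spread along it, such that $f\,d\mu+\delta_{\g0}$ is Markov and $|M(f)|\geq k^2/(2\log_2k)^2.$
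\end{proposition}

\begin{proof}
Let $n=2^\ell$ with $\ell\geq1,$ and $r=n\ell^2.$ We first find products $\pi_1,\ldots,\pi_r$ on $\{0,1\}^n,$ possibly zero, and numbers $a_i\geq0$ such that
\begin{align}\label{eq:decomp}
\sum_{j=1}^r\pi_j(\g z)=\sum_{i=1}^na_iz_i-1_{\g z\neq\g0}.
\end{align}
For a set $B$ of indices, let $\xi_B=\prod_{i\in B}(1-z_i)$ and $\nu_B=\prod_{i\in B}(1+z_i).$ By telescoping, $U_B=1-\xi_B$ and $T_B=\nu_B-1$ are sums of $|B|$ products. Say that $\psi$ is covered by a list of functions at cost $q$ if adding at most $q$ products to $\psi$ gives a non-negative linear combination of the list. Let $q(b)$ be the least cost at which $U_B$ can be covered by $T_B,$ and also $T_B$ by $U_B,$ using only the variables in $B,$ when $|B|=b.$ Then $q(1)=0.$

If $B$ is the disjoint union of $L$ and $R,$ both of size $b,$ then
\begin{align*}
U_B&=U_L+\xi_LU_R,&\xi_LT_R+U_L\nu_R&=U_L+T_R,\\
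T_B&=T_L+\nu_LT_R,&\nu_LU_R+T_L\xi_R&=T_L+U_R.
\end{align*}
Cover $U_R$ by $T_R$ in the first identity and add a multiple of $U_L\nu_R.$ This covers $U_B$ by $(U_L,T_R)$ at cost $q(b)+b.$ The second line covers $T_B$ by $(T_L,U_R)$ at the same cost.

Next, $U_L$ is covered by $T_L$ at cost $q(b),$ and each of $T_L$ and $T_R$ is covered by $T_B$ at cost $b.$ The same holds with $U$ and $T$ exchanged. Thus $q(2b)\leq2q(b)+3b,$ and $q(2^\ell)\leq\frac32\ell2^\ell.$ Let $q'(b)$ be the cost of covering an arbitrary non-negative combination of $U_B$ and $T_B$ by $(z_i)_{i\in B}$ when $|B|=b.$ Then $q'(1)=0,$ and the previous paragraph gives $q'(2b)\leq2q'(b)+2q(b)+2b.$ By induction $q'(2^\ell)\leq\ell^22^\ell,$ which proves (\ref{eq:decomp}).

Now let $V$ be the disjoint union of sets $W,B_1,\ldots,B_n$ of size $r,$ with $W$ indexing the products. Let the cliques of $\G$ be $W\cup B_i,$ so that $k=2r.$ Put $z_i=1_{\g x_{B_i}\neq\g0},$ $\omega=1_{\g x_W=\g0}$ and $\kappa=\alpha+nr.$ Take $h_j=1_{x_j=0}$ for $j\notin W,$ and $h_j=\kappa\omega\pi_j(\g z)$ for $j\in W.$ If $\g x\neq\g0$ and $\omega=1,$ then $\g z\neq\g0.$ So (\ref{eq:decomp}) gives, for $\g x\neq\g0,$
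$$\alpha+H(\g x)=\kappa(1-\omega)+\kappa\omega\sum_ia_iz_i-|A(\g x)\setminus W|,$$
and (\ref{eq:recipe}) applies. Two non-adjacent nodes can be the only exceedances, so $f$ does not spread along $\G.$ Finally, $|M(f)|=nr=k^2/(2\ell)^2$ and $\ell\leq\log_2k.$
\end{proof}

\section{Gluing of Marginal Exceedances}\label{sec:glue}

When more than $4k^2$ components can be the largest, Theorem~\ref{thm:dich} leaves only the densities that spread. By Lemma~\ref{le:char}, they are determined by their marginals on the neighborhoods. We now show that this reconstruction is stable for the squared Hellinger distance
$$D(f,g)=\int(\sqrt f-\sqrt g)^2d\mu.$$
For bounded masses, convergence in $D$ is equivalent to convergence in $L^1.$

Let $f$ and $g$ be generated by $(c,h)$ and $(c',h').$ Define
$$\sigma=\sum_j\int_0^\infty\big(\sqrt{c_j}-\sqrt{c_j'}\big)^2dt,\qquad\rho=\frac12\sum_j\big(\sqrt{h_j}-\sqrt{h_j'}\big)^2,\qquad a_t(\g x)=\int_t^{||\g x||}\rho(s,\g x^s)\,ds,$$
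and
$$R(f,g)=\sigma+\int(1\wedge a_0)f\,d\mu.$$
The quantity $R$ depends on the chosen systems. The function $a_t$ is the Hellinger process of \cite[Chapters~IV and~V]{JS}, and the next lemma is in the spirit of the estimates given there and of the approximate chain rule of \cite{Jayram}. We give a direct proof for measures of different masses.

\begin{lemma}[Comparison of Rates and Densities]\label{le:comp}
It holds $\frac12R(f,g)\leq D(f,g)\leq21\,R(f,g).$
\end{lemma}

\begin{proof}
Let $r$ be generated by $\sqrt{c_jc_j'}$ and $\sqrt{h_jh_j'}.$ Theorem~\ref{thm:repr} gives $\sqrt{f_tg_t}=r_te^{-a_t}$ and $|f|+|g|-2|r|=\sigma.$ Writing $D=D(f,g),$ we get
\begin{align}\label{eq:hell}
D=\sigma+2\int(1-e^{-a_0})\,r\,d\mu.
\end{align}
Since $1-e^{-a}\geq(1\wedge a)e^{-a},$ it follows that $2\int(1\wedge a_0)\sqrt{fg}\,d\mu\leq D-\sigma.$ From $f+g=(\sqrt f-\sqrt g)^2+2\sqrt{fg},$ we obtain
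\begin{align}\label{eq:lower}
\sigma+\int(1\wedge a_0)(f+g)\,d\mu\leq2D.
\end{align}
This contains the first inequality.

For the second, let $\gamma=(1-e^{-1})^{-1}$ and $\beta=\int(1\wedge a_0)f\,d\mu.$ The function $a_t(\g x)=a_t(\g x^t)$ is continuous in $t$ with values in $[0,\infty].$ Therefore
$$1\wedge a_0=\int_0^{||\g x||}1_{a_t<1}\,\rho(t,\g x^t)\,dt,\qquad1-e^{-a_0}\leq\gamma\int_0^{||\g x||}e^{-a_t}1_{a_t<1}\,\rho(t,\g x^t)\,dt.$$
The integrands depend on $\g x$ only through $\g x^t.$ By (\ref{eq:hell}), Tonelli's theorem and the Cauchy-Schwarz inequality,
$$D-\sigma\leq2\gamma\int_0^\infty\!\!\int1_{a_t<1}\,\rho\,\sqrt{f_tg_t}\,d\mu\,dt\leq2\gamma\left\{\beta\int(1\wedge a_0)g\,d\mu\right\}^{1/2}.$$
By (\ref{eq:lower}), this is at most $2\gamma\sqrt{2\beta D}\leq D/2+4\gamma^2\beta.$ Hence $D\leq2\sigma+8\gamma^2\beta,$ and $8\gamma^2<21.$
\end{proof}

\begin{theorem}[Gluing Theorem]\label{thm:glue}
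For every graph $\G,$ every censored density $f$ and all censored densities $g_j$ on $F_j,$
\begin{align}\label{eq:glue}
D\{f,\Gamma(g_1,\ldots,g_d)\}\leq84\Big\{D(f,\Gamma f)+\sum_{j=1}^dD(f^{F_j},g_j)\Big\}.
\end{align}
The term $D(f,\Gamma f)$ vanishes if and only if $f$ spreads along $\G.$
\end{theorem}

\begin{proof}
Let $(c',h')$ be the system that defines $g=\Gamma(g_1,\ldots,g_d).$ Use $(\bar c,\bar h)$ for $\Gamma f$ and canonical rates for $f,$ $f^{F_j}$ and $g_j.$ Put
$$\sigma_j=\int_0^\infty\big(\sqrt{\bar c_j}-\sqrt{c_j'}\big)^2dt,\qquad\zeta_j(\g x)=\frac12\int_0^{||\g x||}\big(\sqrt{\bar h_j}-\sqrt{h_j'}\big)^2(t,\g x^t)\,dt.$$
By $(x+y)^2\leq2x^2+2y^2$ and the subadditivity of $x\mapsto1\wedge x,$
$$R(f,g)\leq2R(f,\Gamma f)+2\sum_j\Big\{\sigma_j+\int(1\wedge\zeta_j)f\,d\mu\Big\}.$$
Both $\bar h_j$ and $h_j'$ vanish at $(t,\g x^t)$ when $t\geq||\g x_{F_j}||.$ So $\zeta_j$ depends only on $\g x_{F_j},$ it is zero when $\g x_{F_j}=\g0,$ and it is one of the summands of the function $a_0$ of the pair $(f^{F_j},g_j).$ Likewise, $\sigma_j$ is one of the summands of $\sigma$ for this pair. The $j$th term in braces is therefore at most $R(f^{F_j},g_j).$ Lemma~\ref{le:comp} gives (\ref{eq:glue}), and Lemma~\ref{le:char} gives the last statement.
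\end{proof}

No smoothness, lower bound or mixing condition is involved. Only the constant can be improved: on a graph without edges, if $f$ spreads, the left-hand side of (\ref{eq:glue}) equals $\sum_jD(f^{F_j},g_j).$

Although a density that spreads is positive only on a complete graph, the class approximates every tail whose extreme events are localized.

\begin{example}[Short-Range Tails]
Let $V$ be a metric space, let $\G$ join the nodes at distance at most $2r,$ and let $f$ have canonical rates $(c,h).$ For $x_j=0,$ set $h_j'(t,\g x)=h_j(t,\g x_{N_j})$ if $\g x_{N_j}\neq\g0$ and $A(\g x_{N_j})\cup\{j\}$ has diameter at most $r.$ Otherwise set $h_j'=0.$ The density $g$ generated by $(c,h')$ spreads along $\G,$ and it is homogeneous if $f$ is.

Suppose that $A(\g x)$ has diameter at most $r.$ Then $h_j'(t,\g x)$ equals $h_j(t,\g x)$ if $A(\g x)\cup\{j\}$ also does, and is $0$ otherwise. So $g\geq f$ at such $\g x$ by (\ref{eq:repr}). Since $|g|=|f|,$
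$$\int|f-g|\,d\mu\leq2\int_{{\rm diam}\,A(\g x)>r}f\,d\mu.$$
\end{example}

\section{Local Regular Variation and Modeling of Exceedances}\label{sec:rv}

We return to the random vector $\g X,$ and assume that $\g X_u^C$ in (\ref{eq:XC}) has a density with respect to $\mu$ for large $u.$ Fix a regularly varying function $b$ of index $\alpha,$ and let $f^{(u)}$ be $b(u)$ times this density, restricted to $\g x\neq\g0.$ With $p_u=\pr(\g X_u^C\neq\g0),$ its mass is $b(u)p_u.$

We say that $\g X$ is {\em regularly varying in total variation\/} with limit $f$ if $f^{(u)}\to f$ in $L^1,$ and we use the same $b$ for subvectors. By Scheff\'e's lemma, this follows from the convergence of densities assumed in \cite{HE}, with $b(u)=1/p_u.$ The limit is homogeneous, because $\tau_s$ is a contraction of $L^1$ and $\tau_sf^{(u)}=\{b(u)/b(ue^s)\}f^{(ue^s)}.$

Let $\G^2$ be the graph that joins the nodes at distance one or two in $\G.$ It appears below for the same reason as in the factorization of counting process likelihoods \cite{Didelez} and in the second-order Markov property of interacting jump processes \cite{GR}.

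\begin{theorem}[From Local to Joint Regular Variation]\label{thm:rv}
For any graph $\G,$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\g X$ is regularly varying in total variation, with a limit that spreads along $\G,$
\item each $\g X_{F_j}$ is regularly varying in total variation, with some limit $g_j,$ and $D(f^{(u)},\Gamma f^{(u)})\to0.$
\end{enumerate}
In this case, the limit is $\Gamma(g_1,\ldots,g_d).$ If $\g X_u^C$ is Markov with respect to $\G$ for all large $u,$ then
\begin{align}\label{eq:defect}
D(f^{(u)},\Gamma f^{(u)})\leq32\,|f^{(u)}|\,\frac{p_u}{1-p_u},
\end{align}
and the second condition in (ii) follows from the first. Conversely, every homogeneous density that spreads along $\G$ is the limit of some $\g X$ such that $\g X^C_u$ is Markov with respect to $\G^2$ for all $u\geq1.$
\end{theorem}

\begin{proof}
(ii) $\Rightarrow$ (i): apply Theorem~\ref{thm:glue} to $f^{(u)}$ and the $g_j,$ which also identifies the limit. (i) $\Rightarrow$ (ii): the marginals of $f^{(u)}$ converge to those of the limit $f.$ Theorem~\ref{thm:glue}, applied to $f$ and these marginals, gives $\Gamma f^{(u)}\to f.$

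To prove (\ref{eq:defect}), write $f=f^{(u)},$ $b=b(u)$ and $p=p_u,$ and set $f_t(\g0)=b\,\pr(||\g X_u^C||\leq t).$ Censoring $\g X_u^C$ at $t$ gives $\g X^C_{ue^t}$ up to a shift of the positive coordinates, so $f$ is Markov at every threshold. By Lemma~\ref{le:markov}(i) and Theorem~\ref{thm:repr}, $f$ is generated by $c_j$ and $\bar h_j+\varphi_j(t,\g0)1_{\g x_{F_j}=\g0}.$ Since $b(1-p)\leq f_t(\g0)\leq f_t^{F_j}(\g0)\leq b,$ the same lemma gives
$$c_j\leq\bar c_j\leq\frac{c_j}{1-p},\qquad\sum_j\int_0^\infty\varphi_j(t,\g0)\,dt\leq\frac{|f|}{b(1-p)}=\frac p{1-p}.$$
For the pair $(f,\Gamma f),$ we thus have $\sigma\leq\sum_j\int(\bar c_j-c_j)\leq|f|p/(1-p)$ and $a_0\leq p/\{2(1-p)\}.$ Lemma~\ref{le:comp} yields (\ref{eq:defect}). Under the first condition in (ii), $|f^{(u)}|$ is bounded, because it is at most the sum of the masses of its marginals on the $F_j.$ Hence $p_u=|f^{(u)}|/b(u)\to0.$

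For the converse, let $f$ be homogeneous and spread along $\G,$ so that it is generated by the stationary system $(\bar c,\bar h).$ Put $\bar h_j(t,\g0)=0$ and
$$\eta_j(t,\g x)=\bar h_j(t,\g x)+\bar c_j(t)1_{\g x_{F_j}=\g0},\qquad w(t)=\exp\Big\{-\sum_j\int_t^\infty\bar c_j(s)\,ds\Big\}.$$
The system $(\bar cw,\eta)$ generates a density of mass $1-w(0).$ Add the mass $w(0)$ at $\g0,$ and let $\g Z$ have the resulting distribution. By Theorem~\ref{thm:repr}, the density of $\g Z^t,$ including at $\g0,$ is
$$\prod_{j\in V}\eta_j(x_j,\g x^{x_j})^{1_{x_j>0}}\exp\Big\{-\int_t^\infty\eta_j(s,\g x^s)\,ds\Big\},\qquad\g x\in(\{0\}\cup(t,\infty))^V.$$
The $j$th factor depends only on $\g x_{F_j},$ and $F_j$ is complete in $\G^2.$ So $\g X=\exp(\g Z)$ has the required Markov property.

Take $b(u)=u^\alpha$ and $u=e^s.$ By stationarity, $f^{(u)}$ is generated by $\bar c_j(t)w(t+s)$ and $\bar h_j(t,\g x)+e^{-\alpha s}\bar c_j(t)1_{\g x_{F_j}=\g0}.$ Therefore $R(f,f^{(u)})\leq|f|\{1-w(s)\}+|f|^2e^{-\alpha s}/2\to0,$ and Lemma~\ref{le:comp} ends the proof.
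\end{proof}

The Markov assumption here concerns the censored vectors. It differs from the Markov property of $\g X$ itself, which is the assumption of \cite{AS,CP,Segers}.

These results lead to a simple procedure. First, fit a homogeneous censored density $\hat g_j$ to the exceedances of each $\g X_{F_j},$ by any method. Second, read off the rates of node $j$ from $\hat g_j$ by (\ref{eq:rates}). Third, insert them in (\ref{eq:repr}). The fitted marginals need not agree on their overlaps, and the threshold only needs to be high for each neighborhood separately.

\begin{corollary}[Dimension-Free Error]\label{cor:inf}
Let $f$ spread along $\G$ and have standardized marginals, and let $\nu=d/|f|$ be the mean number of exceedances given that there is at least one. If $\hat f=\Gamma(\hat g_1,\ldots,\hat g_d)$ is non-null, then
$$D\big(f/|f|,\,\hat f/|\hat f|\big)\leq336\,\nu\cdot\frac1d\sum_{j=1}^dD(f^{F_j},\hat g_j).$$
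\end{corollary}

\begin{proof}
In a normed space, $\big\|\,v/\|v\|-v'/\|v'\|\,\big\|\leq2\|v-v'\|/\|v\|.$ Apply this to $\sqrt f$ and $\sqrt{\hat f}$ in $L^2(\mu)$ and use Theorem~\ref{thm:glue}.
\end{proof}

When extreme events have bounded mean size, the whole $d$-dimensional tail is thus estimated at the rate of an average neighborhood, however large $d$ is. Low-dimensional marginals suffice even if the graph is unknown. Indeed, if $f$ and $g$ spread along two graphs of maximal degree $\Delta,$ they both spread along the union, and Theorem~\ref{thm:glue} gives $D(f,g)\leq84\,d\max_{|S|\leq2\Delta+1}D(f^S,g^S).$

Several questions remain. We have assumed densities throughout, which excludes ties and max-linear models with fixed coefficients. The converse in Theorem~\ref{thm:rv} uses $\G^2,$ so we have not identified exactly which spreading densities arise from $\G$ itself. A factor of order $\log^2k$ separates Theorem~\ref{thm:dich} from Proposition~\ref{pro:sharp}, and we do not know whether $\sqrt d$ is the right order for positive densities. Lastly, the marginals of a glued estimate are only approximately standardized, and it would be useful to impose this constraint exactly through the rates.

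\begin{thebibliography}{99}\small

\bibitem{AS} S.~Asenova and J.~Segers. Extremes of Markov random fields on block graphs: max-stable limits and structured H\"usler-Reiss distributions. {\em Extremes}, 26:433--468, 2023.

\bibitem{CP} A.~Casey and I.~Papastathopoulos. Decomposable tail graphical models. Preprint, 2023.

\bibitem{DP} C.~Daskalakis and Q.~Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In {\em Conference on Learning Theory}, 2017. arXiv:1612.03164.

\bibitem{Didelez} V.~Didelez. Graphical models for marked point processes based on local independence. {\em J. R. Stat. Soc. B}, 70:245--264, 2008.

\bibitem{EHLR} S.~Engelke, M.~Hentschel, M.~Lalancette and F.~R\"ottger. Graphical models for multivariate extremes. arXiv:2402.02187, 2024.

\bibitem{EH} S.~Engelke and A.~S. Hitz. Graphical models for extremes (with discussion). {\em J. R. Stat. Soc. B}, 82:871--932, 2020.

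\bibitem{EIS} S.~Engelke, J.~Ivanovs and K.~Strokorb. Graphical models for infinite measures with applications to extremes. arXiv:2211.15769, 2022.

\bibitem{GR} A.~Ganguly and K.~Ramanan. Interacting jump processes preserve semi-global Markov random fields on path space. arXiv:2210.09253, 2022.

\bibitem{HES} M.~Hentschel, S.~Engelke and J.~Segers. Statistical inference for H\"usler-Reiss graphical models through matrix completions. arXiv:2210.14292, 2022.

\bibitem{HE} A.~Hitz and R.~Evans. One-component regular variation and graphical modeling of extremes. {\em J. Appl. Probab.}, 53:733--746, 2016. arXiv:1506.03402.

\bibitem{Jacod} J.~Jacod. Multivariate point processes: predictable projection, Radon-Nikodym derivatives, representation of martingales. {\em Z. Wahrsch. Verw. Gebiete}, 31:235--253, 1975.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev. {\em Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.

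\bibitem{Jayram} T.~S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. In {\em APPROX-RANDOM}, 2009.

\bibitem{KRSW} A.~Kiriliouk, H.~Rootz\'en, J.~Segers and J.~L. Wadsworth. Peaks over thresholds modeling with multivariate generalized Pareto distributions. {\em Technometrics}, 61:123--135, 2019.

\bibitem{Lauritzen} S.~L. Lauritzen. {\em Graphical Models}. Oxford University Press, 1996.

\bibitem{LT} A.~W. Ledford and J.~A. Tawn. Statistics for near independence in multivariate extreme values. {\em Biometrika}, 83:169--187, 1996.

\bibitem{MES} A.~Mourahib, S.~Engelke and J.~Segers. Not everything breaks at once: graphical models for multivariate tails with multiple extreme directions. arXiv:2612.36942, 2026.

\bibitem{PS} I.~Papastathopoulos and K.~Strokorb. Conditional independence among max-stable laws. {\em Statist. Probab. Lett.}, 108:9--15, 2016.

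\bibitem{RT} H.~Rootz\'en and N.~Tajvidi. Multivariate generalized Pareto distributions. {\em Bernoulli}, 12:917--930, 2006.

\bibitem{Schweder} T.~Schweder. Composable Markov processes. {\em J. Appl. Probab.}, 7:400--410, 1970.

\bibitem{Segers} J.~Segers. One- versus multi-component regular variation and extremes of Markov trees. {\em Adv. Appl. Probab.}, 52:855--878, 2020.

\bibitem{SS} M.~Shaked and J.~G. Shanthikumar. The multivariate hazard construction. {\em Stochastic Process. Appl.}, 24:241--258, 1987.

\end{thebibliography}
\end{document}
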